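\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\norm}[1]{\Vert #1 \Vert}
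\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{\LARGE \bf A Hautus Test for Global Recruitment of Linear-Threshold Networks by a Diffuse Thalamic Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for selective recruitment in linear-threshold thalamocortical networks assume that the task-relevant dynamics is already stable. This paper determines exactly when thalamic modulation can supply that stability. We assume that the thalamic projection is diffuse, meaning that it reaches every task-relevant node. We also assume that the thalamic output has a sufficiently large range and is set by a feedback law that knows the network parameters and the cortical state, but not the external input. We prove that such a law can make an equilibrium of the cortex globally exponentially stable for every constant input, with a control that decays along with the error, if and only if the identity minus the synaptic matrix is a P-matrix and every principal subnetwork passes the linear Hautus test for stabilizability. The law we construct is sampled-data and selects from finitely many waveforms. No timescale separation is needed. As a consequence, for every cortex whose equilibrium is unique for all inputs, one diffuse inhibitory signal suffices for almost every choice of node timescales, however large or unstable the cortex is.
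\end{abstract}

\section{Introduction}

Selective attention requires a brain network to silence the populations that are irrelevant to a task and to settle the remaining ones on the activity that encodes their input. In linear-threshold models the second step, known as recruitment, is the difficult one. A network can have exactly one equilibrium for each input and still oscillate around it forever.

McCreesh and Cort\'es~\cite{MC} asked what the thalamus contributes to this process. In their architectures, the thalamus is the one region that projects to all the others. Here we show that a projection that reaches every node changes the nature of the problem. Under feedback through such a projection, global recruitment of the nonlinear network is decided by its linear pieces, taken one at a time. This is false for the cortex alone, and it can be false for a projection that misses part of the cortex.

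\emph{Literature Review:}
The framework of hierarchical selective recruitment is due to Nozari and Cort\'es~\cite{NC1,NC2}; see~\cite{MNC} for a survey. Its thalamocortical extension~\cite{MC} assumes either separated timescales and globally exponentially stable (GES) reduced-order layers, or stable regions and weak thalamic loops. That work also observes faster convergence in simulation and proposes a failsafe role for the thalamus. For an uncontrolled network with synaptic matrix $\W$, the equilibrium is unique for all inputs exactly when $\eye-\W$ is a P-matrix~\cite{NC1}. Lyapunov diagonal stability is sufficient for GES at arbitrary timescales~\cite{RBBC}. It was conjectured in~\cite{NC1} that stability of all the linear pieces is sufficient too, but Sab\u{a}u~\cite{Sabau} has given a counterexample with three nodes. Even two stable linear pieces, matched continuously, can be unstable~\cite{CFPT}.

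Stabilizability of continuous piecewise-affine systems has been characterized for two modes and one input~\cite{CHS1}. With more modes, the algebraic tests we know of~\cite{CHS2,TC} require the transfer matrix from the inputs to the switching variables to be right invertible. In our model this would take at least as many inputs as nodes. For smooth networks, Sontag and Sussmann~\cite{SS} proved that $\dot\x=\tanh(\W\x+\B\uu)$ is controllable when the rows of $\B$ are nonzero and distinct up to sign. Their hypothesis is close to ours, but their model has no leak and their proof uses the asymptotics of $\tanh$.

We borrow several general ideas. These are steering along a path of equilibria~\cite{CT}, the covering vector of Lemke's algorithm~\cite{Lemke}, enlarging a control system by dither or large pulses~\cite{ZS,Jur}, passing from controllability to sampled feedback~\cite{CLSS,Grune}, and switching among finitely many controllers~\cite{FB}.

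\emph{Statement of Contributions:}
We consider a cortex with arbitrary weights and timescales, a thalamic projection that reaches every task-relevant node, and feedback laws that measure the cortical state but not the input. Our main contribution, Theorem~\ref{thm:main}, is a finite algebraic test that is necessary and sufficient for global exponential recruitment at all constant inputs. When the test holds, the same law tracks time-varying inputs with an error bounded by their rate of change. The core of the proof is a global reachability result, Theorem~\ref{thm:reach}, obtained by induction on the number of switching thresholds.

Our second contribution uses the test to quantify the benefits of a diffuse projection. We find the least number of thalamic signals needed and show that it is one for almost all node timescales. For a star of identical regions with fewer signals than regions, the condition conjectured in~\cite{NC1} turns out to be exactly the right one. We also obtain an explicit convergence rate and a failsafe property. The overshoot and the required thalamic range come from compactness and are not explicit. The feedback law is a sampled-data controller, and we do not claim that it is itself a linear-threshold network.

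\section{Neuroscientific Background}

Three observations motivate our assumptions.

\emph{Diffuse Projections:}
besides its topographic relay cells, the thalamus contains matrix cells whose axons spread over wide cortical territories~\cite{Jones}. We idealize this as a few signals that together reach every node. Thalamocortical axons strongly engage inhibitory interneurons~\cite{CLC}, which~\cite{MC} models with nonpositive weights. Our results allow any signs.

\emph{Modulation without Content:}
the mediodorsal thalamus can sustain a prefrontal representation without itself encoding the represented rule~\cite{Schmitt}. Accordingly, we ask the thalamus to bring the cortex to the steady state determined by the cortical weights and input, and then to return to its own baseline.

\emph{Diversity of Timescales:}
intrinsic timescales vary across the cortex~\cite{Murray}. We allow each node its own timescale and impose no ordering or separation.

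\section{Problem Setup}

We first describe\footnote{Norms are Euclidean, and $[\,\cdot\,]_\zero^\m$ clips each component to $[0,m_i]$. For $\sigma\subseteq\{1,\dots,n\}$, $\W_\sigma$ is the principal submatrix of the square matrix $\W$ indexed by $\sigma$, and $\B_\sigma$ consists of the rows of the input matrix $\B$ indexed by $\sigma$. A matrix is a P-matrix if all its principal minors are positive, and totally Hurwitz if all its principal submatrices are Hurwitz. We use two standard facts~\cite{FP}. Adding a nonnegative diagonal matrix to a P-matrix gives a P-matrix. A matrix $\M$ fails to be a P-matrix exactly when some $\dd\neq\zero$ satisfies $d_i(\M\dd)_i\le0$ for all $i$.} the network and its interconnections, and then state the problem.

\subsection{Network Modeling}

Stack the task-irrelevant nodes of all cortical regions in $\x^0$, the task-relevant ones in $\x\in\R^n$, and the thalamic nodes in $\x_T\in\R^p$. Following~\cite{MC}, their rates obey
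\begin{subequations}\label{eq:full}
\begin{align}
\T^0\dot\x^0&=-\x^0+[\W^{00}\x^0+\W^{01}\x+\B^0\x_T+\cc^0]_\zero^{\m^0},\\
\T\dot\x&=-\x+[\W^{10}\x^0+\W\x+\B\x_T+\cc^1(t)]_\zero^{\m},\\
\tau_T\dot\x_T&=-\x_T+[\W_T^0\x^0+\W_T^1\x+\W_T\x_T+\uu_T]_\zero^{m_T\one}.
\end{align}
\end{subequations}
Here $\T=\operatorname{diag}(\tau_1,\dots,\tau_n)$ and $\T^0$ are positive diagonal matrices, the saturation levels are positive and finite, and each rate starts between zero and its saturation level. The control $\uu_T$ enters only the thalamus.

A sufficiently negative $\cc^0$ silences $\x^0$, and $\uu_T$ can prescribe the deviation $\uu$ of $\x_T$ from a baseline. We therefore work with the task-relevant dynamics
\begin{align}\label{eq:net}
\dot\x=f(\x,\uu,\cc):=\T^{-1}\big(-\x+[\W\x+\B\uu+\cc]_\zero^\m\big)
\end{align}
on $\X=\{\x:\zero\le\x\le\m\}$, with $\uu\in\R^p$. Corollary~\ref{cor:full} returns to~\eqref{eq:full}.

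\subsection{Interconnection Topology}

The hierarchical topology of~\cite{MC} corresponds to a block-tridiagonal $\W$, and the star-connected one to a block-diagonal $\W$. We allow any $\W$. We call the projection \emph{diffuse} if $\B$ has no zero row. In that case we fix $\bbeta\in\R^p$ such that
\begin{align*}
\bb:=\B\bbeta\quad\text{has no zero entry}.
\end{align*}
This is possible because finitely many hyperplanes do not cover $\R^p$. The simplest example is $p=1$ and $\B=-\one$.

\subsection{Problem Statement}

A \emph{controller} assigns to each continuous signal $\x(\cdot)$ in $\X$ a locally bounded measurable signal $\uu(\cdot)$, with $\uu(t)$ depending only on the restriction of $\x$ to $[0,t]$. It may depend on the network parameters but not on $\cc$. It \emph{recruits}~\eqref{eq:net} if, for every constant $\cc\in\R^n$, there are $\x^*(\cc)\in\X$ and $C,\alpha>0$ such that closed-loop solutions exist from all $\x(0)\in\X$ and every one of them satisfies
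\begin{align}\label{eq:recruit}
\norm{\x(t)-\x^*(\cc)}+\norm{\uu(t)}\le Ce^{-\alpha t}\norm{\x(0)-\x^*(\cc)}
\end{align}
for $t\ge0$. Taking $\x(0)=\x^*(\cc)$ shows that $\x^*(\cc)$ is an equilibrium of the uncontrolled cortex. Thus the thalamus may shape the transient but may not move the steady state.

We seek to determine when a recruiting controller exists. The answer involves the following conditions.
\begin{enumerate}
\item[(C1)] $\eye-\W$ is a P-matrix.
\item[(C2)] For all nonempty $\sigma$ and all $s\in\mathbb{C}$ with $\operatorname{Re}s\ge0$,
\begin{align}\label{eq:hautus}
\operatorname{rank}\begin{bmatrix}s\T_\sigma+\eye-\W_\sigma&\B_\sigma\end{bmatrix}=|\sigma|.
\end{align}
\end{enumerate}
Condition (C2) is the Hautus test~\cite{Hautus} for stabilizability of each pair $(\T_\sigma^{-1}(\W_\sigma-\eye),\T_\sigma^{-1}\B_\sigma)$. It needs checking only at the eigenvalues of the first matrix.

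\section{Steering through a Diffuse Projection}

In this section we assume that $\B$ is diffuse and that (C1) and (C2) hold. We show that every state can be steered arbitrarily close to the equilibrium. The obstacle is that stabilizing each linear piece says little about the behavior where pieces meet. We remove the thresholds one at a time, within a class of systems closed under rescaling.

\subsection{Ramp Systems and Their Equilibria}

A \emph{ramp} is a function
\begin{align*}
\psi(z)=\psi(0)+\int_0^z1_{(\underline a,\overline a)}(y)\,dy,\quad-\infty\le\underline a\le\overline a\le\infty,
\end{align*}
which we identify with the triple $(\psi(0),\underline a,\overline a)\in\R\times[-\infty,\infty]^2$. Its \emph{kinks} are those of $\underline a,\overline a$ that are finite. Both are counted even if they coincide. Ramps are $1$-Lipschitz, and convergence of triples implies uniform convergence on bounded sets.

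We write $\Psi=(\psi_1,\dots,\psi_n)$ for $n$ ramps acting componentwise. The set of $\Psi$ with at most $k$ kinks in total and with $\Psi(\zero)$ in a given compact set is compact. As $r\to\infty$, the rescaling $\Psi^r(\z)=\Psi(r\z)/r$ converges to a positively homogeneous $\Psi^\infty$, obtained by moving all kinks and $\Psi(\zero)$ to zero. The difference $\Psi-\Psi^\infty$ is bounded.

For an additional leak $\lambda\in\R$, the \emph{ramp system} $\Sys(\lambda,\Psi)$ on $\R^n$ is
\begin{align*}
\dot\x&=F_\Psi(\x,\uu)-\lambda\x,\\
F_\Psi(\x,\uu)&:=\T^{-1}\big(-\x+\Psi(\W\x+\B\uu)\big).
\end{align*}
For constant $\cc$, \eqref{eq:net} is a ramp system with $\lambda=0$. Let $L$ be a global Lipschitz constant, in each argument, of $f$ and of all the $F_\Psi$. By Gronwall's inequality, solutions on a finite interval depend continuously on $\lambda$, $\Psi$, $\x(0)$ and $\uu\in L^1$. For $\y\in\R^n$ and $r>0$, the variables $(\x-\y)/r$ and $\uu/r$ obey $\Sys(\lambda,\tilde\Psi)$, where
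\begin{align}\label{eq:normalize}
\tilde\Psi(\z)=\big(\Psi(\W\y+r\z)-(\eye+\lambda\T)\y\big)/r
\end{align}
has as many kinks as $\Psi$.

\begin{lemma}\longthmtitle{Equilibria of ramp systems}\label{lem:eq}
Let $\Lambda\subset\R$ be a compact set on which $\eye+\lambda\T$ has positive diagonal and $\eye+\lambda\T-\W$ is a P-matrix. For $\lambda\in\Lambda$ and $\uu=\zero$, each $\Sys(\lambda,\Psi)$ has a unique equilibrium $\e(\lambda,\Psi)$, continuous in $(\lambda,\Psi)$. There is $\kappa>0$, independent of $\lambda\in\Lambda$, $\Psi$ and $\x$, with
\begin{align}\label{eq:errorbound}
\kappa\norm{\x-\e(\lambda,\Psi)}\le\norm{F_\Psi(\x,\zero)-\lambda\x}.
\end{align}
\end{lemma}
\begin{proof}
The argument is standard, cf.~\cite{RBBC}. Let $\D=\eye+\lambda\T$ and $G(\x)=\D\x-\Psi(\W\x)$. Then $G(\x)-G(\y)=(\D-\Sigma\W)(\x-\y)$ for a diagonal $\Sigma$ with entries in $[0,1]$. The determinant of $\D-\Sigma\W$ is affine in each entry of $\Sigma$. When $\Sigma$ is the indicator of $\sigma$, it equals $\det(\D-\W)_\sigma\prod_{i\notin\sigma}D_{ii}>0$. Hence it is always positive, and compactness gives $\norm{\T^{-1}(G(\x)-G(\y))}\ge\kappa\norm{\x-\y}$. So $G$ is injective with closed range. The range is open by invariance of domain, and therefore $G$ has exactly one zero. This proves~\eqref{eq:errorbound}. Continuity follows by evaluating~\eqref{eq:errorbound} for nearby data at $\x=\e(\lambda,\Psi)$.
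\end{proof}

In particular, the uncontrolled cortex has a unique equilibrium $h(\cc)$, and
\begin{align}\label{eq:residual}
\kappa\norm{\x-h(\cc)}\le\norm{f(\x,\zero,\cc)}\le L\norm{\x-h(\cc)}.
\end{align}
Taking $\x=h(\cc')$ shows that $h$ is Lipschitz.

Let $\alpha^*$ be the smallest of the following numbers:
\begin{enumerate}[(a)]
\item $1/\tau_i$, for $i=1,\dots,n$;
\item $-s$, for real $s$ at which some $s\T_\sigma+\eye-\W_\sigma$ is singular;
\item $-\operatorname{Re}s$, for complex $s$ at which~\eqref{eq:hautus} fails for some $\sigma$.
\end{enumerate}
Conditions (C1) and (C2) give $\alpha^*>0$. From now on, $\lambda>-\alpha^*$. On this interval each $\det(\lambda\T_\sigma+\eye-\W_\sigma)$ has no zero and is positive for large $\lambda$. Hence Lemma~\ref{lem:eq} applies on every compact subinterval.

\subsection{Moving between Equilibria}

Write $\x\reach\y$ if bounded measurable controls can steer $\x$ into every neighborhood of $\y$ in finite time. This relation is closed in $\y$. It is transitive by continuous dependence on the initial state. We prove the following statement by induction on $k$.

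\smallskip
\noindent$(\mathrm{R}_k)$ \emph{If $\lambda>-\alpha^*$ and $\Psi$ has at most $k$ kinks, then $\x\reach\e(\lambda,\Psi)$ in $\Sys(\lambda,\Psi)$ for all $\x\in\R^n$.}
\smallskip

For $\Psi$ with at least one kink, define the \emph{gap}
\begin{align*}
g(\lambda,\Psi)=\max\big|(\W\e(\lambda,\Psi))_i-a\big|,
\end{align*}
where the maximum is over all nodes $i$ and all kinks $a$ of $\psi_i$. The gap vanishes only if the equilibrium sits on every kink at once.

\begin{lemma}\longthmtitle{Steering within a fraction of the gap}\label{lem:local}
Let $k\ge1$, assume $(\mathrm{R}_{k-1})$, and let $\Lambda\subset(-\alpha^*,\infty)$ be compact. There is $\gamma>0$ such that, for all $\lambda\in\Lambda$ and all $\Psi$ with $k$ kinks,
\begin{align*}
\norm{\x-\e(\lambda,\Psi)}\le\gamma g(\lambda,\Psi)\ \Longrightarrow\ \x\reach\e(\lambda,\Psi).
\end{align*}
\end{lemma}
\begin{proof}
We first make $(\mathrm{R}_{k-1})$ uniform. Consider the compact set of triples $(\lambda,\Phi,\x)$ in which $\lambda\in\Lambda$, $\Phi$ has at most $k-1$ kinks, $\Phi(\zero)=\zero$ and $\norm{\x}=1$. Each triple has a control that steers $\x$ into the open ball of radius $1/2$. That control also works for nearby triples, so finitely many controls suffice. Let $K$ bound $\norm{\x(t)}+\norm{\uu(t)}$ along all the resulting trajectories.

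Now take any $\Phi$ with at most $k-1$ kinks, with equilibrium $\e$. Applying~\eqref{eq:normalize} with $\y=\e$ and halving the error repeatedly, we obtain $\x\reach\e$ along trajectories with
\begin{align}\label{eq:uniform}
\norm{\x(t)-\e}+\norm{\uu(t)}\le K\norm{\x-\e}.
\end{align}

Let $\Psi$ have $k$ kinks, equilibrium $\e$ and gap $g>0$, attained at a kink $a$ of $\psi_i$. Put $z=(\W\e)_i$. If $a<z$, send every kink of $\psi_i$ that is at most $a$ to $-\infty$. If $a>z$, send every kink of $\psi_i$ that is at least $a$ to $+\infty$. Keep the value $\psi_i(z)$ and the other ramps. The resulting $\Phi$ has fewer kinks and the same equilibrium, and its $i$th ramp agrees with $\psi_i$ on $[z-g,z+g]$. With $\gamma=1/(K(\norm{\W}+\norm{\B}))$, the trajectories~\eqref{eq:uniform} keep the input of node $i$ in this interval. They are therefore trajectories of $\Sys(\lambda,\Psi)$.
\end{proof}

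A constant input along $\bb$ generates only a curve of equilibria, and the gap may vanish on it. Brief pulses provide two more parameters. Let $\bb^\pm=\Psi^\infty(\pm\bb)$ and, for $q=(\mu,v^+,v^-)\in\R^3$, define
\begin{align*}
\Psi_q(\z)=\Psi(\z+\mu\bb)+v^+\bb^++v^-\bb^-.
\end{align*}
Let $Q=\R\times(0,\infty)^2$, with closure $\overline Q$.

\begin{lemma}\longthmtitle{Emulation by pulses}\label{lem:pulse}
If $q\in\overline Q$ and $\x\reach\y$ in $\Sys(\lambda,\Psi_q)$, then $\x\reach\y$ in $\Sys(\lambda,\Psi)$.
\end{lemma}
\begin{proof}
Let $\x(t)$ solve $\Sys(\lambda,\Psi_q)$ on $[0,H]$ with a bounded control $\uu$, and put $\z=\W\x+\B\uu+\mu\bb$. Let $\pi_\epsilon$ be $\epsilon$-periodic, equal to $v^+/\epsilon$ on $[0,\epsilon^2)$, to $-v^-/\epsilon$ on $[\epsilon^2,2\epsilon^2)$, and to zero on the rest of the period. Since $\z$ and $\Psi-\Psi^\infty$ are bounded, during a pulse
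\begin{align*}
\Psi(\z+\pi_\epsilon\bb)-\Psi(\z)=\Psi^\infty(\pi_\epsilon\bb)+O(1).
\end{align*}
The integral of the left side over one period is thus $\epsilon(v^+\bb^++v^-\bb^-)+O(\epsilon^2)$. Hence $\x(t)$ satisfies the integral equation of $\Sys(\lambda,\Psi)$ with control $\uu+(\mu+\pi_\epsilon)\bbeta$, up to an error $O(\epsilon)$ uniformly on $[0,H]$. The Lipschitz constant in the state does not depend on the control. By Gronwall's inequality, the exact solution is within $O(\epsilon)$ of $\x(t)$.
\end{proof}

Call $q\in Q$ \emph{regular} for $(\lambda,\Psi)$ if $g(\lambda,\Psi_q)>0$. The next result is where diffuseness enters.

\begin{lemma}\longthmtitle{Passage through the thresholds}\label{lem:pass}
Let $k\ge1$, assume $(\mathrm{R}_{k-1})$, and let $\Psi$ have $k$ kinks. Write $\e_q=\e(\lambda,\Psi_q)$. Regular parameters exist, and if $q$ is regular, then $\e_q\reach\e_{q'}$ in $\Sys(\lambda,\Psi)$ for all $q'\in\overline Q$.
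\end{lemma}
\begin{proof}
Let $Z=\{q\in\R^3:g(\lambda,\Psi_q)=0\}$. The equilibrium and the gap are continuous in $q$. By Lemmas~\ref{lem:local} and~\ref{lem:pulse}, each regular $q$ has a neighborhood on which $\e_q\reach\e_{q'}\reach\e_q$. By transitivity, the same holds for any $q,q'$ in one connected component of $Q\setminus Z$.

Put $\z_q=\W\e_q+\mu\bb$. We have $q\in Z$ exactly when some $\x$ satisfies the equilibrium equation together with $(\W\x+\mu\bb)_i=a$ for each kink $a$ of each $\psi_i$. Under the latter constraints the equilibrium equation is affine in $(\x,q)$, because ramps without kinks are affine. So $Z$ is empty or an affine subspace.

If $q\in Z$, then $\Psi(\z_q+\y)=\Psi(\z_q)+\Psi^\infty(\y)$ for all $\y$. In particular, $\Psi(\z_q\pm\zeta\bb)=\Psi(\z_q)+\zeta\bb^\pm$ for $\zeta>0$. With $\ell^+=(1,-1,0)$ and $\ell^-=(-1,0,-1)$, uniqueness of equilibria gives
\begin{align}\label{eq:swap}
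\e_{q+\zeta\ell^\pm}=\e_q,\qquad\z_{q+\zeta\ell^\pm}=\z_q\pm\zeta\bb.
\end{align}
In words, trading pulses for a constant input leaves the state unchanged and moves the node inputs off the kinks. As $\bb$ has no zero entry, $q+\zeta\ell^\pm\notin Z$. Thus $\dim Z\le2$, and regular parameters are dense in $\overline Q$.

The set $Q\setminus Z$ is connected unless $Z$ is a plane that meets $Q$. In that case it has two convex components, and we claim that $\ell^+$ and $\ell^-$ point to opposite sides of $Z$. Otherwise there would be $q,\tilde q\in Z$ and $\zeta,\tilde\zeta>0$ with $q+\zeta\ell^+=\tilde q+\tilde\zeta\ell^-$. At a node $i$ with a kink $a$, \eqref{eq:swap} would give $a+\zeta b_i=a-\tilde\zeta b_i$, which is impossible. So for $q\in Z\cap Q$ and small $\zeta$, the parameters $q+\zeta\ell^\pm$ lie in different components and have the same equilibrium.

In all cases, $\e_q\reach\e_{q'}$ for all regular $q,q'$. Density and continuity extend this to $q'\in\overline Q$.
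\end{proof}

\subsection{Global Reachability}

It remains to bring an arbitrary state to one regular equilibrium. This is the purpose of the leak $\lambda$.

\begin{theorem}\longthmtitle{Global approximate reachability of the equilibrium}\label{thm:reach}
Let $\B$ be diffuse and assume (C1) and (C2). For all $\lambda>-\alpha^*$, all $\Psi$ and all $\x\in\R^n$, we have $\x\reach\e(\lambda,\Psi)$ in $\Sys(\lambda,\Psi)$.
\end{theorem}
\begin{proof}
For $k=0$, the ramps have slope one on a set $\sigma$ of nodes and are constant elsewhere. The error at a node $i\notin\sigma$ decays at rate $\lambda+1/\tau_i>0$. Apart from this decaying forcing, the error on $\sigma$ is governed by the pair $(\T_\sigma^{-1}(\W_\sigma-\eye)-\lambda\eye,\T_\sigma^{-1}\B_\sigma)$. This pair is stabilizable, since~\eqref{eq:hautus} holds for $\operatorname{Re}s\ge\lambda$. This proves $(\mathrm{R}_0)$. Now assume $(\mathrm{R}_{k-1})$ and let $\Psi$ have $k$ kinks.

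\emph{The homogeneous system.} Let $\Phi=\Psi^\infty$, which also has $k$ kinks, and let $\mathcal{R}$ be the set of $\y$ with $\zero\reach\y$ in $\Sys(\lambda,\Phi)$. By homogeneity, the set reachable from $\zero$ is a cone. Moreover, if $(\x,\uu)$ solves $\Sys(\lambda,\Phi)$, then $e^{(\lambda-\lambda')t}(\x,\uu)$ solves $\Sys(\lambda',\Phi)$. Hence $\mathcal{R}$ does not depend on $\lambda$, and it is invariant under $\reach$ in each of these systems.

Call $\lambda$ good if $\e(\lambda,\Phi_q)\in\mathcal{R}$ for all $q\in Q$. By Lemma~\ref{lem:pass}, it suffices to check one regular $q$. Fix any $\lambda$ and a $q$ that is regular for it. For $\lambda'$ near $\lambda$, this $q$ is still regular, and Lemmas~\ref{lem:local} and~\ref{lem:pulse} give
\begin{align*}
\e(\lambda,\Phi_q)&\reach\e(\lambda',\Phi_q)\quad\text{in }\Sys(\lambda',\Phi),\\
\e(\lambda',\Phi_q)&\reach\e(\lambda,\Phi_q)\quad\text{in }\Sys(\lambda,\Phi).
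\end{align*}
So $\lambda$ is good if and only if $\lambda'$ is. If $\lambda>L$, then $\Sys(\lambda,\Phi_q)$ with $\uu=\zero$ is contracting, and $\lambda$ is good by Lemma~\ref{lem:pulse}. Since $(-\alpha^*,\infty)$ is connected, every $\lambda$ is good.

\emph{The original system.} Fix $\lambda$ and $\x$. Let $q$ be regular for $(\lambda,\Phi)$, with gap $g$, and let $\gamma$ be given by Lemma~\ref{lem:local}. As $\lambda$ is good, some control steers $\zero$ to within $\gamma g/2$ of $\e(\lambda,\Phi_q)$ in $\Sys(\lambda,\Phi)$. As $r\to\infty$, we have $\x/r\to\zero$ and $\Psi^r\to\Phi$. The equilibrium $\e^r_q$ and the gap $g^r$ of $(\Psi^r)_q$ converge to those of $\Phi_q$. For large $r$, therefore, $g^r>0$ and the same control steers $\x/r$ to within $\gamma g^r$ of $\e_q^r$ in $\Sys(\lambda,\Psi^r)$. Lemmas~\ref{lem:local} and~\ref{lem:pulse}, followed by Lemma~\ref{lem:pass} with $q'=0$, give
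\begin{align*}
\x/r\reach\e^r_q\reach\e(\lambda,\Psi^r)=\e(\lambda,\Psi)/r
\end{align*}
in $\Sys(\lambda,\Psi^r)$. Multiplying states and controls by $r$ proves $(\mathrm{R}_k)$.
\end{proof}

\section{Selective Inhibition and Recruitment}

The controls of Theorem~\ref{thm:reach} depend on the unknown input. Diffuseness resolves this too, because a quick sweep of the thalamic signal reveals every nearby threshold.

\begin{theorem}\longthmtitle{Hautus test for global recruitment}\label{thm:main}
Let $\B$ be diffuse. A controller that recruits~\eqref{eq:net} exists if and only if (C1) and (C2) hold. In that case there are a sampled-data controller and constants $C,\alpha>0$ such that, for all $\x(0)\in\X$, all locally absolutely continuous $\cc(\cdot)$ and all $t\ge0$,
\begin{align}\label{eq:track}
\norm{\x(t)-h(\cc(t))}&+\norm{\uu(t)}\le Ce^{-\alpha t}\norm{\x(0)-h(\cc(0))}\notag\\
&+C\int_0^te^{-\alpha(t-s)}\norm{\dot\cc(s)}\,ds.
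\end{align}
Its output is continuous and piecewise linear, and $\uu$ and $\dot\uu$ are bounded independently of $\x(0)$ and $\cc(\cdot)$.
\end{theorem}
\begin{proof}
\emph{Necessity of (C1).} Suppose a recruiting controller exists and $\M=\eye-\W$ is not a P-matrix. Take a minimal $\sigma$ such that $\M_\sigma$ is not one. There is $\dd\ne\zero$ supported in $\sigma$ with $d_i(\M\dd)_i\le0$ for all $i$. Scale it so that $\max_i|d_i|/m_i=1$, and set, componentwise,
\begin{align*}
\y^\pm=\max(\pm\dd,\zero),\qquad\cc=\min(\M\y^+,\M\y^-).
\end{align*}
Then $\cc-\M\y^\pm$ is nonpositive and vanishes on the support of $\y^\pm$. So $\y^+$ and $\y^-$ are distinct uncontrolled equilibria for $\cc$.

Let $\y$ be either of them. The set $\sigma'=\{i:0<y_i<m_i\}$ is a proper subset of $\sigma$, since it omits any index with $|d_i|=m_i$. Choose $\cc'$ equal to $\M\y$ on $\sigma'$. Off $\sigma'$, make it so negative or positive that the clipped input equals $y_i$ throughout $\X$ when $\uu=\zero$. As $\M_{\sigma'}$ is a P-matrix, Lemma~\ref{lem:eq} for the subnetwork $\sigma'$ shows that $\y$ is the only uncontrolled equilibrium for $\cc'$. Thus $\x^*(\cc')=\y$, and by~\eqref{eq:recruit} the controller maps the constant signal $\y$ to zero. The controller does not depend on the input, so both $\y^+$ and $\y^-$ are constant closed-loop solutions for $\cc$. This contradicts~\eqref{eq:recruit}.

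\emph{Necessity of (C2).} Given $\sigma$, let $y_i=m_i/2$ on $\sigma$ and $y_i=0$ elsewhere. Let $c_i=(\M\y)_i$ on $\sigma$ and $c_i=(\M\y)_i-1$ elsewhere. By (C1), $\x^*(\cc)=\y$. If $\x(0)$ is close to $\y$ and vanishes off $\sigma$, then~\eqref{eq:recruit} keeps the solution in one linear piece. There the error $\bxi$ on $\sigma$ obeys $\T_\sigma\dot\bxi=-\M_\sigma\bxi+\B_\sigma\uu$. If $\w^\top\neq\zero$ annihilates the matrix in~\eqref{eq:hautus}, then
\begin{align}\label{eq:mode}
\w^\top\T_\sigma\bxi(t)=e^{st}\,\w^\top\T_\sigma\bxi(0).
\end{align}
This must decay for all small $\bxi(0)$, so $\operatorname{Re}s<0$.

\emph{Sufficiency: a finite library.} Let $\Fam$ be the compact set of $\Psi$ with $\norm{F_\Psi(\zero,\zero)}\le2$. A \emph{waveform} is a continuous piecewise-linear $\w:[0,H]\to\R^p$ that vanishes at both ends. It \emph{settles} $\Psi$ if the solution of $\dot\bxi=F_\Psi(\bxi,\w)$, $\bxi(0)=\zero$, satisfies $\norm{F_\Psi(\bxi(H),\zero)}<1/16$. Waveforms are dense in $L^1$, so by Theorem~\ref{thm:reach} each $\Psi$ is settled by one. This is an open condition on $\Psi$. Hence a finite library contains a settling waveform for every $\Psi\in\Fam$.

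Choose $R$ so that $\W\bxi+\B\w$ stays in the cube $[-R,R]^n$ along these solutions, for all $\Psi\in\Fam$ and all library waveforms. By Gronwall's inequality, there is $\delta\in(0,1)$ with the following property. Suppose a library waveform $\w$ settles $\hat\Psi\in\Fam$, and $\norm{\Psi-\hat\Psi}\le\delta$ on the cube. Then every solution of $\dot\bxi=F_\Psi(\bxi,\w)+\dd(t)$ with $\norm{\bxi(0)}\le\delta$ and $\norm{\dd(t)}\le\delta$ satisfies
\begin{align}\label{eq:robust}
\norm{F_\Psi(\bxi(H),\zero)}\le1/8.
\end{align}

For a finite set $\mathcal{G}\subset\R$, call the collection of vectors $F_\Psi(\zero,\mu\bbeta)=\T^{-1}\Psi(\mu\bb)$, $\mu\in\mathcal{G}$, the \emph{signature} of $\Psi$. Compare signatures by their largest distance over $\mu$. Ramps are $1$-Lipschitz and $\bb$ has no zero entry. We can therefore choose $\mathcal{G}$ and $\eta>0$ so that, if the signatures of $\Psi$ and $\hat\Psi$ are within $3\eta$, then $\norm{\Psi-\hat\Psi}\le\delta$ on the cube. Fix finitely many \emph{templates} in $\Fam$ whose signatures are $\eta$-dense among those of $\Fam$. Assign to each template a library waveform that settles it.

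\emph{The controller.} For a small $\Delta>0$, repeat the following cycle. Let $t_0$ be its starting time.
\begin{enumerate}[1)]
\item \emph{Listen.} Apply $\uu=\zero$ for a time $\Delta$, and set $r=\norm{\x(t_0+\Delta)-\x(t_0)}/\Delta$.
\item \emph{Probe.} Hold $\uu=r\mu\bbeta$ for a time $\Delta$ for each $\mu\in\mathcal{G}$. Join these levels by linear transitions of duration $\Delta$, starting and ending at zero. Let $\pp_\mu$ be the increment of $\x$ during level $\mu$, divided by $r\Delta$ (zero if $r=0$).
\item \emph{Steer.} Take the first template whose signature is nearest to $(\pp_\mu)$, and apply $r$ times its waveform.
\end{enumerate}
We take $\Delta$ so small that $e^{L\Delta}\le5/4$ and the first two steps together last at most one time unit. Cycle lengths lie between $\Delta$ and some $\bar H$. Both $\uu$ and $\dot\uu$ are bounded by a constant times $r$, and $r\le\norm{\T^{-1}\m}$. This proves the last claim of the theorem.

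\emph{One cycle.} Let $\rho(t)=\norm{f(\x(t),\zero,\cc(t))}$, with values $\rho_0$ and $\rho_1$ at the start and end of the cycle. Let $V(t)=\int_{t_0}^t\norm{\dot\cc}$, with final value $V$. While listening, Gronwall's inequality shows that $\dot\x(t)$ differs from $\dot\x(t_0)$ by at most $(e^{L\Delta}-1)(\rho_0+LV(t))+LV(t)$. Hence
\begin{align}\label{eq:listen}
|r-\rho_0|\le\tfrac14\rho_0+\tfrac54LV(t_0+\Delta).
\end{align}
A second application gives a constant $C_1$ such that, throughout the cycle,
\begin{align}\label{eq:crude}
\rho(t)+\norm{\uu(t)}\le C_1(\rho_0+V(t)).
\end{align}

Suppose $\rho_0>0$ and $V\le\epsilon\rho_0$, where $\epsilon\le1/(5L)$. By~\eqref{eq:listen}, $\rho_0/2\le r\le3\rho_0/2$. Set $\bxi=(\x-\x(t_0))/r$ and
\begin{align}\label{eq:cyclepsi}
\Psi(\z)=\big([\W\x(t_0)+\cc(t_0)+r\z]_\zero^\m-\x(t_0)\big)/r.
\end{align}
Then $\Psi\in\Fam$, and $\dot\bxi=F_\Psi(\bxi,\uu/r)+\dd$ with $\norm{\dd}\le2L\epsilon$. During the first two steps, $\norm{\bxi}\le C_2\Delta$ with $C_2$ independent of $\Delta$, $\epsilon$ and $\Psi$. Consequently,
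\begin{align*}
\norm{\pp_\mu-F_\Psi(\zero,\mu\bbeta)}\le LC_2\Delta+2L\epsilon.
\end{align*}
Fix $\Delta$ and $\epsilon$ so small that this is at most $\eta$ and that $C_2\Delta,2L\epsilon\le\delta$. The signature of the selected template is then within $2\eta$ of $(\pp_\mu)$, hence within $3\eta$ of that of $\Psi$. So~\eqref{eq:robust} applies, and
\begin{align}\label{eq:halve}
\rho_1\le r/8+LV\le\rho_0/2.
\end{align}
If $V>\epsilon\rho_0$ or $\rho_0=0$, then~\eqref{eq:crude} gives $\rho_1\le C_3V$ with $C_3=C_1(1+1/\epsilon)$.

In every cycle, therefore, $\rho_1\le\rho_0/2+C_3V$. Iterating this inequality, and using~\eqref{eq:crude} within the current cycle, bounds $\rho(t)+\norm{\uu(t)}$ with decay rate $\alpha=(\ln2)/\bar H$. By~\eqref{eq:residual}, this is~\eqref{eq:track}.
\end{proof}

We now return to the full network, in which the thalamus has its own timescale and saturation.

\begin{corollary}\longthmtitle{Selective inhibition and recruitment in thalamocortical networks}\label{cor:full}
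Consider~\eqref{eq:full}, with $\B$ diffuse and $(\W,\T,\B)$ satisfying (C1) and (C2). Let $m_T$ be sufficiently large, let $\bar\x_T=m_T\one/2$, and then let the constant $\cc^0$ be sufficiently negative. There are a feedback $\uu_T$ that does not use $\cc^1$, and $C,\alpha>0$, such that for all initial states and all locally absolutely continuous $\cc^1(\cdot)$,
\begin{align*}
\norm{\x^0(t)}&+\norm{\x(t)-h(\cc^1(t)+\B\bar\x_T)}+\norm{\x_T(t)-\bar\x_T}\\
&\le Ce^{-\alpha t}+C\int_0^te^{-\alpha(t-s)}\norm{\dot\cc^1(s)}\,ds.
\end{align*}
\end{corollary}
\begin{proof}
Since all rates are bounded, a sufficiently negative $\cc^0$ gives $\T^0\dot\x^0=-\x^0$. With $\uu$ from Theorem~\ref{thm:main}, set
\begin{align*}
\uu_T=\bar\x_T+\uu+\tau_T\dot\uu-\W_T^0\x^0-\W_T^1\x-\W_T\x_T.
\end{align*}
If $m_T/2$ exceeds the uniform bound on $\norm{\uu+\tau_T\dot\uu}$, the thalamic input is never clipped. Then $\y=\x_T-\bar\x_T-\uu$ obeys $\tau_T\dot\y=-\y$. Thus $\x$ solves~\eqref{eq:net} with $\cc=\cc^1+\B\bar\x_T+\W^{10}\x^0+\B\y$. The last two terms and their derivatives decay exponentially. The claim follows from~\eqref{eq:track} and the Lipschitz continuity of $h$, after decreasing $\alpha$.
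\end{proof}

\begin{remark}\longthmtitle{Comparison with earlier conditions}
In~\cite{NC1,MC} the control acts only on task-irrelevant nodes, so the task-relevant dynamics must be stable by itself. Here the control reaches the task-relevant nodes through the thalamus, and their dynamics may be unstable. Diffuseness cannot be dropped from Theorem~\ref{thm:main}. Indeed, the three-node network of~\cite{Sabau} has $\T=\eye$ and a totally Hurwitz $\W-\eye$, yet it has a nonconstant periodic orbit for some input and large $\m$. Add an isolated fourth node and let $\B$ reach only that node. Then (C1) and (C2) hold, but no controller can remove the oscillation. \oprocend
\end{remark}

\section{Benefits of a Diffuse Thalamic Projection}

This section applies the test to the size of the thalamic output, to star-connected networks, to the convergence rate, and to lesions.

\begin{corollary}\longthmtitle{Number of thalamic signals}\label{cor:count}
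Assume (C1). Let $\nu$ be the largest geometric multiplicity of an eigenvalue with nonnegative real part among the matrices $\T_\sigma^{-1}(\W_\sigma-\eye)$, or zero if there is none.
\begin{enumerate}[(i)]
\item The least $p$ for which some diffuse $\B$ admits a recruiting controller is $\max(1,\nu)$. For this $p$, almost every $\B$ does, and in particular almost every purely inhibitory one.
\item Fix $\W$ and any diffuse $\B$ with $p=1$. For almost every $(\tau_1,\dots,\tau_n)$, \eqref{eq:hautus} holds for all $\sigma$ and all $s\in\mathbb{C}$, and so a recruiting controller exists.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Condition (C2) forces $p\ge\nu$. Conversely, let $p\ge\max(1,\nu)$. At each of the finitely many pairs $(\sigma,s)$ to be checked, let the rows of $\mathbf{N}$ be a basis of the left kernel of $s\T_\sigma+\eye-\W_\sigma$. Then~\eqref{eq:hautus} says that $\mathbf{N}\B_\sigma$ has full row rank. This holds for some complex $\B$. Hence it holds off the zero set of a nonzero polynomial, and so for almost every real $\B$.

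(ii) Suppose $\w^\top\ne\zero$ annihilates the matrix in~\eqref{eq:hautus}. We may replace $\sigma$ by the support of $\w$. Diffuseness gives $|\sigma|\ge2$, and (C1) gives $s\ne0$. Thus
\begin{align*}
\tau_i=-\frac{(\w^\top(\eye-\W_\sigma))_i}{s\,w_i},\qquad i\in\sigma.
\end{align*}
Normalize the first entry of $\w$ to one. Since $\w^\top\B_\sigma=0$, the pair $(\w,s)$ lies in a complex affine space of dimension $|\sigma|-1$. Any $|\sigma|$ rational functions of $|\sigma|-1$ variables are algebraically dependent. So $(\tau_i)_{i\in\sigma}$ is a zero of a nonzero polynomial determined by $\W$, $\B$ and $\sigma$. These finitely many zero sets have measure zero.
\end{proof}

Part (ii) shows that diversity of timescales, however slight, is enough. Exact symmetry is the opposite extreme.

\begin{corollary}\longthmtitle{Star-connected networks of identical regions}\label{cor:star}
Let the cortex consist of $N$ copies of a region with matrices $(\W_0,\T_0)$ and no connections between copies. Let $\B$ be diffuse with $p<N$. A recruiting controller exists if and only if $\T_0^{-1}(\W_0-\eye)$ is totally Hurwitz. In that case, regions with equal constant inputs synchronize exponentially.
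\end{corollary}
\begin{proof}
Repeating a set of nodes in all copies gives each of its eigenvalues geometric multiplicity at least $N>p$. So (C2) forces the region to be totally Hurwitz. Conversely, if it is, then all principal minors of $\T^{-1}(\eye-\W)$ are positive, which gives (C1), and (C2) holds for any $\B$. Regions with equal inputs converge to the same equilibrium.
\end{proof}

The rate obtained in the proof of Theorem~\ref{thm:main} is not explicit. For constant inputs it can be made so. Controllable oscillatory modes then impose no limit on the rate, however unstable they are.

\begin{proposition}\longthmtitle{Convergence rate}\label{prop:rate}
Let $\B$ be diffuse and assume (C1) and (C2). For each $\alpha\in(0,\alpha^*)$, some controller achieves~\eqref{eq:recruit} with this $\alpha$ and with $C$ independent of $\cc$. If $\alpha^*$ is attained in (a) or (c), no controller achieves a rate larger than $\alpha^*$ for all $\cc$.
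\end{proposition}
\begin{proof}
We refine the library in the proof of Theorem~\ref{thm:main}. Say that a waveform settles $\Psi$ \emph{quickly} if $\norm{F_\Psi(\bxi(H),\zero)}<e^{-\alpha(H+1)}/16$. Write $\e=\e(0,\Psi)$. Let $\mathcal{H}$ be the compact set of $\Psi\in\Fam$ for which every kink of each $\psi_i$ equals $(\W\e)_i$. For such $\Psi$, the signal $e^{\alpha t}(\bxi-\e)$ obeys $\Sys(-\alpha,\Psi^\infty)$ with control $e^{\alpha t}\w$. The equilibrium of that system is $\zero$, so Theorem~\ref{thm:reach} yields a waveform that settles $\Psi$ quickly.

Finitely many such waveforms cover a compact neighborhood $\mathcal{U}$ of $\mathcal{H}$ in $\Fam$, with a uniform margin. Include them in the library, and assign a quick waveform to each template that has one in the library. Choose $\delta$ small enough for two more properties. First, any template within $\delta$ of some $\Psi\in\mathcal{U}$ on the cube has a quick waveform. Second, for quick waveforms, \eqref{eq:robust} holds with the extra factor $e^{-\alpha(H+1)}$. For constant $\cc$, a cycle in which~\eqref{eq:cyclepsi} lies in $\mathcal{U}$ lasts at most $H+1$ and gives $\rho_1\le e^{-\alpha(H+1)}\rho_0$.

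It remains to bound the number of other cycles with $\rho_0>0$. There is $A>1$ such that $\Psi\in\Fam$ lies in $\mathcal{U}$ whenever no distance $|(\W\e)_i-a|$ to a kink $a$ of $\psi_i$ lies in $[1/A,A]$. Otherwise, a sequence outside $\mathcal{U}$ would converge to a point of $\mathcal{H}$. For~\eqref{eq:cyclepsi}, these distances are $2n$ fixed numbers, determined by $\cc$, divided by $r$. By~\eqref{eq:listen} and~\eqref{eq:halve}, $r/\rho_0\in[3/4,5/4]$ and $\rho_0$ at least halves in each cycle. So there are at most $2n(2+2\log_2A)$ other cycles. Together with~\eqref{eq:residual} and~\eqref{eq:crude}, this proves the first claim.

For the second, use~\eqref{eq:mode} in case (c). In case (a), take an input with $h(\cc)=\zero$ and note that $\tau_i\dot x_i\ge-x_i$ under any control.
\end{proof}

\begin{corollary}\longthmtitle{Failsafe recruitment}\label{cor:failsafe}
Consider finitely many networks~\eqref{eq:net} with the same $n$, $p$ and $\m$, each with a diffuse projection. One controller recruits all of them if and only if each satisfies (C1) and (C2).
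\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, build the controller of that theorem for each network, with a common $\Delta$, and start with the first design. After each listening step but the first, move to the next design if $r$ exceeds half its previous value. Under the correct design, \eqref{eq:listen} and~\eqref{eq:halve} show that $r$ is multiplied by at most $5/32$ per cycle, so that design is never abandoned. Hence $r$ halves in all but a bounded number of cycles. Estimates~\eqref{eq:listen} and~\eqref{eq:crude} hold for every design on every network, so each of the remaining cycles increases $r$ by at most a constant factor. With~\eqref{eq:residual}, this gives~\eqref{eq:recruit}.
\end{proof}

In particular, fix one diffuse thalamic signal and consider all ways of cutting corticocortical connections that leave (C1) true. By Corollaries~\ref{cor:count} and~\ref{cor:failsafe}, for almost all node timescales one controller recruits the cortex after any such lesion, without knowing which has occurred.

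\begin{example}\longthmtitle{An arbitrarily unstable inhibitory ring}
Let $n=3$, $\T=\eye$ and $\W=-\theta\Pi$, where $\theta>0$ and $\Pi$ is a cyclic permutation matrix. The principal minors of $\eye-\W$ are $1$ and $1+\theta^3$, so (C1) always holds. The spectral-radius condition used in~\cite{MC} requires $\theta<1$. The eigenvalues of $\W-\eye$ are $-1-\theta$ and $-1+\theta/2\pm i\theta\sqrt3/2$. For $\theta>2$, any equilibrium in the interior of $\X$ is therefore unstable.

The complex modes have left eigenvectors $(1,\omega,\omega^2)$, with $\omega$ a nonreal cube root of unity. These annihilate a real column $\B$ exactly when its entries are equal. All proper principal submatrices of $\W-\eye$ have the single eigenvalue $-1$. So for $\theta\ge2$, one diffuse signal can recruit the ring if and only if its three weights are not all equal. In that case $\alpha^*=1$. For instance, $\B=-(1,1,2)^\top$ allows any rate below that of an isolated node, for every $\theta$. \oprocend
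\end{example}

\section{Conclusions}

We have characterized when a diffuse thalamic projection, driven by state feedback that does not know the input, can globally recruit a linear-threshold cortex without moving its equilibria. The only obstructions are nonuniqueness of the equilibrium and a linear piece that cannot be stabilized. When equilibria are unique, one signal suffices for almost all node timescales. Three questions remain open: how large the overshoot and the thalamic range must be, whether a low-dimensional readout can replace the full cortical state, and whether the sampled-data law can be replaced by an autonomous linear-threshold circuit.

\begin{thebibliography}{99}

\bibitem{MC}
M.~McCreesh and J.~Cort\'es, ``Selective inhibition and recruitment in linear-threshold thalamocortical networks,'' arXiv:2201.00850, 2022.

\bibitem{NC1}
E.~Nozari and J.~Cort\'es, ``Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition,'' \emph{IEEE Trans. Automatic Control}, vol.~66, no.~3, pp.~949--964, 2021.

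\bibitem{NC2}
E.~Nozari and J.~Cort\'es, ``Hierarchical selective recruitment in linear-threshold brain networks, Part II: Multi-layer dynamics and top-down recruitment,'' \emph{IEEE Trans. Automatic Control}, vol.~66, no.~3, pp.~965--980, 2021.

\bibitem{MNC}
M.~McCreesh, E.~Nozari, and J.~Cort\'es, ``Linear-threshold network models for describing and analyzing brain dynamics,'' arXiv:2410.13710, 2024.

\bibitem{RBBC}
W.~Retnaraj, S.~Betteti, F.~Bullo, and J.~Cort\'es, ``Global stability certificates for asymmetric firing-rate networks,'' arXiv:2612.15707, 2026.

\bibitem{Sabau}
\c{S}.~Sab\u{a}u, ``A counterexample to a conjecture on the global exponential stability of linear-threshold networks,'' arXiv:2612.10134, 2026.

\bibitem{CFPT}
V.~Carmona, E.~Freire, E.~Ponce, and F.~Torres, ``The continuous matching of two stable linear systems can be unstable,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~16, pp.~689--703, 2006.

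\bibitem{CHS1}
M.~K. Camlibel, W.~P. M.~H. Heemels, and J.~M. Schumacher, ``A full characterization of stabilizability of bimodal piecewise linear systems with scalar inputs,'' \emph{Automatica}, vol.~44, pp.~1261--1267, 2008.

\bibitem{CHS2}
M.~K. Camlibel, W.~P. M.~H. Heemels, and J.~M. Schumacher, ``Algebraic necessary and sufficient conditions for the controllability of conewise linear systems,'' \emph{IEEE Trans. Automatic Control}, vol.~53, pp.~762--774, 2008.

\bibitem{TC}
L.~Q. Thuan and M.~K. Camlibel, ``Controllability and stabilizability of a class of continuous piecewise affine dynamical systems,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~1914--1934, 2014.

\bibitem{SS}
E.~D. Sontag and H.~J. Sussmann, ``Complete controllability of continuous-time recurrent neural networks,'' \emph{Systems \& Control Letters}, vol.~30, pp.~177--183, 1997.

\bibitem{CT}
J.-M. Coron and E.~Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, pp.~549--569, 2004.

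\bibitem{Lemke}
C.~E. Lemke, ``Bimatrix equilibrium points and mathematical programming,'' \emph{Management Science}, vol.~11, pp.~681--689, 1965.

\bibitem{ZS}
G.~Zames and N.~A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol.~21, pp.~660--667, 1976.

\bibitem{Jur}
V.~Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{CLSS}
F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automatic Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{Grune}
L.~Gr\"une, ``Homogeneous state feedback stabilization of homogeneous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~1288--1308, 2000.

\bibitem{FB}
M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Automatic Control}, vol.~31, pp.~1097--1103, 1986.

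\bibitem{Jones}
E.~G. Jones, ``The thalamic matrix and thalamocortical synchrony,'' \emph{Trends in Neurosciences}, vol.~24, pp.~595--601, 2001.

\bibitem{CLC}
S.~J. Cruikshank, T.~J. Lewis, and B.~W. Connors, ``Synaptic basis for intense thalamocortical activation of feedforward inhibitory cells in neocortex,'' \emph{Nature Neuroscience}, vol.~10, pp.~462--468, 2007.

\bibitem{Schmitt}
L.~I. Schmitt, R.~D. Wimmer, M.~Nakajima, M.~Happ, S.~Mofakham, and M.~M. Halassa, ``Thalamic amplification of cortical connectivity sustains attentional control,'' \emph{Nature}, vol.~545, pp.~219--223, 2017.

\bibitem{Murray}
J.~D. Murray \emph{et al.}, ``A hierarchy of intrinsic timescales across primate cortex,'' \emph{Nature Neuroscience}, vol.~17, pp.~1661--1663, 2014.

\bibitem{FP}
M.~Fiedler and V.~Pt\'ak, ``On matrices with non-positive off-diagonal elements and positive principal minors,'' \emph{Czechoslovak Math. J.}, vol.~12, pp.~382--400, 1962.

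\bibitem{Hautus}
M.~L.~J. Hautus, ``Stabilization, controllability and observability of linear autonomous systems,'' \emph{Indagationes Mathematicae}, vol.~32, pp.~448--455, 1970.

\end{thebibliography}

\end{document}
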